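\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cx}{\le_{\rm cx}}

\title{When stratification helps, whatever the loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a dichotomous population is sampled without replacement, proportional stratification may lower the variance or raise it. We ask when the verdict is the same for every convex loss. The answer is read off from Pearson's $\chi^2$ for the table of the two colours against the $m$ strata. When the expected counts are large, stratified sampling wins for every convex loss as soon as $\chi^2$ passes $m-1$, which is just where it starts to win for the variance. Simple random sampling wins for every convex loss only below a second, lower threshold, which we determine. Both results are uniform in the sample size. We also give an explicit, nearly sharp condition that is valid for populations of any size.
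\end{abstract}

\noindent\textbf{Keywords:} convex order, hypergeometric distribution, proportional allocation, stratified sampling

\noindent\textbf{AMS subject classification:} Primary 62D05; Secondary 60E15

\section{Prologue}

\emph{`Even if stratification is useful in $L_2$, it may be counterproductive in $L_1$,'} warn Goldstein, Rinott and Scarsini (2011, \S1). Their example is a population with three values. With two values, proportional allocation and sampling with replacement, no warning is needed. By Hoeffding (1956), stratified sampling is then at least as good as simple random sampling for every convex loss; cf.\ also Theorem~4.3 of Goldstein, Rinott and Scarsini.

Without replacement this fails even for the variance. The failure goes back to Armitage (1947), and Klaassen and Lenstra (2008) explain it and bound its size for dichotomous populations. For other losses, Theorem~4 of Hoeffding (1963) shows that both designs are at least as good as binomial sampling, but it does not compare them with each other. So for which populations does stratification help whatever the loss, and for which does it hurt whatever the loss? We have not found this question in the literature.

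The two answers turn out not to be mirror images. For a fixed number of large strata, a gain in variance brings with it a gain for every convex loss, borderline cases apart. A loss in variance, on the other hand, may coexist with a gain in the tails. Roughly speaking, differences between the strata do least for the stratified estimator near the centre of its distribution, and it is there that the variance is decided.

\section{Two Thresholds}

An urn holds $N$ balls, $R=pN$ of them red and the others black, where $0<p<1$ and $q=1-p$. It is divided into $m\ge2$ strata, and stratum $j$ holds $N_j$ balls, $R_j=p_jN_j$ of them red. Let $Y$ be the number of red balls in a simple random sample of size $n=fN$, where $0<f<1$ and $g=1-f$. The allocation is proportional: the $n_j=fN_j$ are integers, $Y_j$ is the number of red balls in a sample of size $n_j$ from stratum $j$, and the $Y_j$ are independent. All sampling is without replacement. With $Z=\sum_jY_j$, the simple estimator of $p$ is $Y/n$ and the stratified estimator is $Z/n$.

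We write $Z\cx Y$ if $E\,L(Z/n)\le E\,L(Y/n)$ for every convex function $L$, and we define $Y\cx Z$ likewise. Put
\[
D_j=R_j-pN_j,\qquad \nu_j=pqN_j,\qquad \chi^2=\sum_{j=1}^m\frac{D_j^2}{\nu_j}.
\]
These numbers describe the urn and do not depend on the sample size. The classical comparison of the variances (cf.\ Cochran (1963), \S5.6) reads
\begin{equation}\label{var}
\var Y-\var Z=\frac{Nfgpq}{N-1}
\Biggl(\chi^2-\sum_{j=1}^m\Bigl(1-\frac{N_j}{N}\Bigr)\frac{N_j}{N_j-1}\,\frac{p_j(1-p_j)}{pq}\Biggr).
\end{equation}
The last fraction differs from $1$ by at most $|D_j|/\nu_j\le\chi/\sqrt{\nu_j}$. Hence the sum is $m-1+o(1+\chi)$ if $m$ is fixed and $\min_j\nu_j\to\infty$.

We begin with strata that do not differ at all.

\begin{thm}\label{equal}
If $p_1=\dots=p_m$, then $Y\cx Z$, i.e., the simple estimator is at least as good as the stratified estimator for every convex loss.
\end{thm}

For the variance this is contained in Theorem~2 of Klaassen and Lenstra (2008), which holds for all allocations. Theorem~\ref{equal} does not. Take two strata of three balls, each with one red ball, and the allocation $(3,1)$. The estimator $\sum_j(N_j/N)Y_j/n_j$ is never below $1/6$, whereas $Y/n$ can be~$0$.

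In the other direction, the strata need to differ only a little more than (\ref{var}) demands. We measure their differences by a corrected version of $\chi^2$.

\begin{thm}\label{explicit}
If
\begin{equation}\label{cond}
\chi_c^2:=\sum_{j=1}^m\frac{(|D_j|-4)_+^2}{\nu_j+|D_j|}\ \ge\ m+\sum_{j=1}^m\frac{17}{\nu_j},
\end{equation}
then $Z\cx Y$, i.e., the stratified estimator is at least as good as the simple estimator for every convex loss and every sample size that admits proportional allocation.
\end{thm}

This is a counterpart, without replacement, of the theorem of Hoeffding (1956). As an illustration, take 100 strata of 10,000 balls, half of them with $5000+D$ red balls and half with $5000-D$. By (\ref{var}), stratification raises the variance if $0\le D\le49$. By Theorem~\ref{explicit}, it is at least as good for every convex loss if $D\ge55$.

For large strata the remaining gap closes, including the difference between $m$ and $m-1$.

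\begin{thm}\label{upper}
For every $m\ge2$ and $\varepsilon>0$ there is a $\nu_0=\nu_0(m,\varepsilon)$ such that, whenever $\min_j\nu_j\ge\nu_0$,
\begin{align*}
\chi^2\ge m-1+\varepsilon&\quad\Longrightarrow\quad Z\cx Y,\\
\chi^2\le m-1-\varepsilon&\quad\Longrightarrow\quad \var Z>\var Y.
\end{align*}
Moreover, there is a $\nu_1=\nu_1(\varepsilon)$, not depending on $m$, such that $Z\cx Y$ whenever $\min_j\nu_j\ge\nu_1$ and $\chi_c^2\ge(1+\varepsilon)(m-1)$.
\end{thm}

Nothing further is assumed about $p$, $f$, or the relative sizes of the strata. In the statements that are uniform in $m$, some correction of $\chi^2$ is unavoidable. At the end of \S3 we give urns in which $\min_j\nu_j$ and $\chi^2/m$ are both arbitrarily large and yet $Z\cx Y$ fails.

One might now expect Theorem~\ref{equal} to extend to all $\chi^2$ below $m-1$, but it extends only part of the way. Let $p_*=\min(p,q)$ and $f_*=\min(f,g)$, and put
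\[
w_0=\frac{|p_*-f_*|}{\max\{p_*(1-f_*),\,f_*(1-p_*)\}},\qquad
\lambda(w)=\frac{w\log(1/w)}{1-w}.
\]
Then $0\le w_0<1$, and $\lambda$ increases continuously from $\lambda(0)=0$ to $\lambda(1)=1$.

\begin{thm}\label{lower}
For every $m\ge2$ and $\varepsilon>0$ there is a $\nu_0=\nu_0(m,\varepsilon)$ such that, whenever $\min_j\nu_j\ge\nu_0$,
\begin{align*}
\chi^2\le (m-1)\lambda(w_0)-\varepsilon&\quad\Longrightarrow\quad Y\cx Z,\\
\chi^2\ge (m-1)\lambda(w_0)+\varepsilon&\quad\Longrightarrow\quad Y\cx Z\text{ fails}.
\end{align*}
\end{thm}

Thus, for large strata and apart from the two borderlines, there are three cases:
\begin{center}
\begin{tabular}{ll}
$\chi^2<(m-1)\lambda(w_0)$ & simple wins for every convex loss;\\
$(m-1)\lambda(w_0)<\chi^2<m-1$ & the winner depends on the loss;\\
$\chi^2>m-1$ & stratified wins for every convex loss.
\end{tabular}
\end{center}
For $p=1/2$ and $f=1/4$ we have $\lambda(w_0)=2\log(3/2)\approx0.81$. The middle range shrinks to nothing as $f_*/p_*\to0$, and it is all of $(0,m-1)$ if $f_*=p_*$. Dependence on the loss can already be seen with two strata of eight balls, five and three of them red, and $n=8$. Here $\var Z=15/14>16/15=\var Y$, but only $Y$ can take the values $0$ and $8$.

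Both thresholds are explained by one formula. If the sample contains $z$ red balls, the red fractions inside and outside it are
\[
x=\frac zn,\qquad y=\frac{R-z}{N-n}.
\]
The part of the population variance $pq$ that remains within these two groups is
\begin{equation}\label{W}
W(z)=fx(1-x)+gy(1-y)=pq-\frac{(z-np)^2}{N^2fg}.
\end{equation}
As $z$ moves from $np$ to the most distant possible value of $Y$, the ratio $w=W(z)/pq$ decreases from $1$ to $w_0$. Lemma~\ref{local} below shows that $P(Z=z)/P(Y=z)$ is close to
\[
w^{-(m-1)/2}\exp\Bigl\{-\frac{\chi^2}{2}\Bigl(\frac1w-1\Bigr)\Bigr\}.
\]
This is the likelihood ratio for variance $w$ against variance $1$, given $m-1$ centred normal observations with sum of squares $\chi^2$. It is at most $1$ throughout $(w_0,1]$ precisely when $\chi^2\ge m-1$. It is at least $1$ throughout precisely when $\chi^2\le(m-1)\lambda(w_0)$. Near $w=1$, however, where almost all the probability lies, the approximation is too coarse to decide anything. The proofs therefore rest on an exact identity, (\ref{diff}) below. Theorems~\ref{upper} and~\ref{lower} are proved by contradiction, and we do not obtain a value for~$\nu_0$.

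\section{Justifications}

We write $\mu=np$, $M=N-n$, $M_j=N_j-n_j$ and $s(t)=t(1-t)$. For given $z$, the numbers $x,y,W$ are as above, and
\[
\alpha=fs(x),\qquad\beta=gs(y),\qquad\text{so that}\quad W=\alpha+\beta,\quad fx+gy=p .
\]
We use the fact that the number of red balls in a sample of size $k$ without replacement is distributed as a sum of $k$ independent, possibly degenerate, Bernoulli variables (Vatutin and Mikhailov (1982); cf.\ Greene and Wellner (2017), \S2).

Let $U$ have mean $\mu$ and let its support be a finite interval of integers. Define
\[
G_U(z)=E(U-z)_+,\qquad Q_U(z)=E\bigl[(U-\mu)1_{\{U>z\}}\bigr]\ge0,\qquad
\tau_U(z)=\frac{Q_U(z)}{P(U=z)},
\]
the last on the support only. The function $\tau_U$ is the Stein kernel of $U$; see Ley, Reinert and Swan (2017), and, for connections between Stein's method and stochastic orders, Daly, Lef\`evre and Utev (2012). From the definitions,
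\begin{align}
Q_U(z)&=G_U(z)+(z-\mu)\{G_U(z)-G_U(z+1)\},\label{Q1}\\
Q_U(z-1)&=G_U(z)+(\mu-z)\{G_U(z)-G_U(z-1)\},\label{Q2}\\
Q_U(z-1)&=\{\tau_U(z)+z-\mu\}\,P(U=z).\label{Q3}
\end{align}
Summation by parts gives $E[(U-\mu)h(U)]=E[\tau_U(U)\{h(U+1)-h(U)\}]$ for all $h$. It follows that the kernel of a sum of independent variables is the conditional expectation, given that sum, of the sum of their kernels.

The recursion for hypergeometric probabilities yields
\[
\tau_Y(z)=\frac{(R-z)(n-z)}N=Nfg\,y(1-x),
\]
and similarly for the $Y_j$. Put $A_j=Y_j-xn_j$ and $B_j=R_j-Y_j-yM_j$. Then $\tau_{Y_j}(Y_j)=(yM_j+B_j)((1-x)n_j-A_j)/N_j$, and $\sum A_j=\sum B_j=0$ on $\{Z=z\}$. So on the support of $Z$, which is contained in that of $Y$,
\begin{equation}\label{diff}
\tau_Y(z)-\tau_Z(z)=E\Bigl[\,\sum_{j=1}^m\frac{A_jB_j}{N_j}\Bigm|Z=z\Bigr],
\qquad\text{where } A_j+B_j=D_j .
\end{equation}

Two symmetries will be used.
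\begin{itemize}
\item[(S1)] Exchanging the colours replaces $z$ by $n-z$.
\item[(S2)] Counting the black balls outside the sample, instead of the red balls inside it, adds the same constant to $Y$, $Z$ and $z$. It replaces $(f,p,x,y)$ by $(g,q,1-y,1-x)$ and so exchanges $\alpha$ and $\beta$.
\end{itemize}
Both preserve $|D_j|$, $\nu_j$, $W$ and the difference (\ref{diff}).

\begin{lem}\label{max}
Let $U$ and $U'$ be as above, with the same mean. If $U\cx U'$ fails, there is a $z$ in both supports, not an end point of the support of $U$, such that $G_U(z)>G_{U'}(z)$ and $\tau_U(z)>\tau_{U'}(z)$.
\end{lem}

\begin{proof}
For equal means, $U\cx U'$ is equivalent to $G_U\le G_{U'}$. Thus $H=G_U-G_{U'}$, which vanishes outside a finite interval, has a positive maximum at an integer $z$. Since $G_U(z)>G_{U'}(z)\ge\max(0,\mu-z)$, the variable $U$ takes values on both sides of $z$, and $P(U=z)>0$. Also
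\[
P(U=z)-P(U'=z)=H(z-1)-2H(z)+H(z+1)\le0 .
\]
If $z\ge\mu$, then (\ref{Q1}) gives $Q_U(z)>Q_{U'}(z)$, and we divide by the respective probabilities. If $z<\mu$, then (\ref{Q2}) gives $Q_U(z-1)>Q_{U'}(z-1)$, and we do the same, using (\ref{Q3}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{equal}]
Here $B_j=-A_j$, so $\tau_Y\le\tau_Z$ on the support of $Z$ by (\ref{diff}). Apply Lemma~\ref{max} with $U=Y$ and $U'=Z$.
\end{proof}

For Theorem~\ref{explicit} we replace the conditioning in (\ref{diff}) by tilting, which leaves the strata independent. For $\theta\ge1$, let $P_\theta$ and $E_\theta$ refer to the distribution reweighted in proportion to $\theta^U$, where $U$ is the count under consideration. The next lemma compares rejective sampling with Poisson sampling (H\'ajek (1964)). Newton's inequality is used in the same way by Yu (2012, \S2).

\begin{lem}\label{tilt}
Let $U$ be a sum of independent Bernoulli variables with mean $\mu$, and let $z$ be an interior point of its support. If $\theta>1$ and $E_\theta U\le z$, then $\tau_U(z)\le(z-\mu)/(\theta-1)$. If $z=\mu$, then $\tau_U(z)\le\var U$.
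\end{lem}

\begin{proof}
After a shift, $U=\sum\eta_i$ with success probabilities $t_i\in(0,1)$. In the first case increase $\theta$ until $E_\theta U=z$, which only strengthens the claim. In the second take $\theta=1$. Put $t_i'=P_\theta(\eta_i=1)$, which increases with $t_i$, and $\pi_i=P(\eta_i=1\mid U=z)$, which is unaffected by tilting. The kernel of $\eta_i$ is $t_i(1-\eta_i)$, so $\tau_U(z)=\sum t_i(1-\pi_i)$.

The difference $\pi_i-t_i'$ has the sign of $\psi_i-1$, where
\[
\psi_i=\frac{P_\theta(U-\eta_i=z-1)}{P_\theta(U-\eta_i=z)} .
\]
For $i\ne l$ and $c_k=P_\theta(U-\eta_i-\eta_l=k)$, we have $\psi_i=\psi(t_l')$ and $\psi_l=\psi(t_i')$ with
\[
\psi(t)=\frac{(1-t)c_{z-1}+tc_{z-2}}{(1-t)c_z+tc_{z-1}} .
\]
Newton's inequality $c_{z-2}c_z\le c_{z-1}^2$ makes $\psi$ nonincreasing. Hence $t_i\ge t_l$ implies $\psi_i\ge\psi_l$, and there is a $t_*$ with $(t_i-t_*)(\pi_i-t_i')\ge0$ for all $i$. As $\sum\pi_i=z=\sum t_i'$, we obtain
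\[
\tau_U(z)\le\sum t_i(1-t_i').
\]
For $\theta=1$ the right-hand side is $\var U$. For $\theta>1$ it is $(z-\mu)/(\theta-1)$, because $(\theta-1)t_i(1-t_i')=t_i'-t_i$.
\end{proof}

Let $\Gamma_\theta$ be the increasing curve $\{(x,y)\in[0,1]^2:x(1-y)=\theta y(1-x)\}$. Setting $k_j=0$ in (\ref{mean}) below would give the approximation of Cornfield (1956) to a noncentral hypergeometric mean. We control its error by the usual moment recursions (cf.\ Harkness (1965)).

\begin{lem}\label{one}
Let $\theta>1$. For each $j$ there are $(x_j,y_j)\in\Gamma_\theta$ and $k_j\in[0,1]$ such that
\begin{gather}
E_\theta Y_j=n_jx_j,\qquad n_jx_j+M_jy_j=R_j+k_j(x_j-y_j),\label{mean}\\
k_j\{n_js(x_j)+M_js(y_j)-2\}\le M_js(y_j).\label{k}
\end{gather}
\end{lem}

\begin{proof}
If $p_j\in\{0,1\}$, take $x_j=y_j=p_j$ and $k_j=0$. Otherwise drop the subscript $j$ for the duration of this proof, and consider the four cells
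\[
a=Y,\qquad b=R-a,\qquad c=n-a,\qquad d=M-b .
\]
Denote their means under $P_\theta$ by bars, and put $x=\bar a/n\in(0,1)$. Under $P_\theta$, too, $a$ is a sum of $n$ independent Bernoulli variables. So its variance is $\sigma^2=kns(x)$ with $0<k\le1$, and its third central moment satisfies $\mu_3\le\sigma^2$. Define $y\in(0,1)$ by $(M+k)y=\bar b+kx$. This gives (\ref{mean}), as well as
\begin{align*}
E_\theta[ad]&=\bar a\bar d+\sigma^2=n(M+k)x(1-y),\\
E_\theta[bc]&=\bar b\bar c+\sigma^2=n(M+k)y(1-x).
\end{align*}
The recursion for the probabilities says that $E_\theta[ad\,h(a)]=\theta E_\theta[bc\,h(a+1)]$ for all $h$. Taking $h=1$ shows that $(x,y)\in\Gamma_\theta$. Taking $h(a)=a-\bar a$ shows that
\[
\{\bar a+\bar d+\theta(\bar b+\bar c)\}\sigma^2-(\theta-1)\mu_3=n(M+k)x(1-y).
\]
Use $\mu_3\le\sigma^2$, multiply by $y/(nx)$, and substitute $\bar b=My-k(x-y)$. The result is
\[
k\{ns(x)+Ms(y)-k(x-y)^2-(x-y)-s(y)\}\le Ms(y).
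\]
Since $0\le x-y\le1-y$, the three subtracted terms add up to at most $2(1-y)$. This proves (\ref{k}).
\end{proof}

\begin{lem}\label{main}
Let $z$ be a real number with $0<y<x<1$, and let $\theta>1$ be such that $(x,y)\in\Gamma_\theta$. Then $E_\theta Z\le z$ if (\ref{cond}) holds, and also if
\begin{equation}\label{cond2}
\sum_{j=1}^m\frac{(|D_j|-1)_+^2}{2N_jW(z)+|D_j|}\ \ge\ m+\sum_{j=1}^m\frac{|D_j|+1}{\nu_j}.
\end{equation}
\end{lem}

\begin{proof}
By (S2), which preserves $\theta$, we may assume $\beta\ge\alpha$. Take $x_j,y_j,k_j$ from Lemma~\ref{one}, and put $u_j=x_j-x$ and $v_j=y_j-y$. We must show that $\sum N_ju_j\le0$.

As $(x,y)$ and $(x_j,y_j)$ both lie on $\Gamma_\theta$, the numbers $u_j$ and $v_j$ have the same sign, and
\begin{equation}\label{curve}
s(x)v_j-s(y)u_j=(x-y)u_jv_j .
\end{equation}
Therefore $Wu_j=s(x)(fu_j+gv_j)-g(x-y)u_jv_j$. By (\ref{mean}),
\begin{equation}\label{shift}
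N_j(fu_j+gv_j)=D_j+k_j(x_j-y_j).
\end{equation}
Since $\sum D_j=0$, we find
\[
W\sum_j N_ju_j=-(x-y)s(x)\sum_j(S_j-k_j\rho_j),
\]
where
\[
S_j=\frac{gN_ju_jv_j}{s(x)},\qquad
\rho_j=\frac{x_j-y_j}{x-y}=\frac{x_j(1-y_j)}{x(1-y)}=\frac{y_j(1-x_j)}{y(1-x)} .
\]
So it suffices to prove $\sum(S_j-k_j\rho_j)\ge0$.

\emph{Bounds for one stratum.} Put $d_j=n_j|u_j|+M_j|v_j|$. By (\ref{shift}), $d_j$ differs from $|D_j|$ by at most $1$. Define
\[
(\alpha_j,\beta_j)=
\begin{cases}
\bigl(fx_j(1-x),\ gy_j(1-y)\bigr)&\text{if }u_j\ge0,\\
\bigl(fx(1-x_j),\ gy(1-y_j)\bigr)&\text{if }u_j<0,
\end{cases}
\qquad
r_j=\min\Bigl(\frac{\alpha_j}\alpha,\frac{\beta_j}\beta\Bigr).
\]
If $u_j\ge0$, then $r_j=\min(x_j/x,\,y_j/y)$. This is at least $\max(1,\rho_j)$ and at most $(fx_j+gy_j)/p=1+d_j/(pN_j)$. If $u_j<0$, the same holds with the complementary fractions and with $q$ for $p$. In both cases
\begin{equation}\label{r}
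\max(1,\rho_j)\le r_j\le1+d_j/\nu_j .
\end{equation}
Put $T_j=\alpha_j+\beta_j$ and note that $T_j\le W+d_j/N_j$. In both cases (\ref{curve}) says that $fu_j\beta_j=gv_j\alpha_j$. Hence $n_j|u_j|=d_j\alpha_j/T_j$ and $M_j|v_j|=d_j\beta_j/T_j$, so that
\[
S_j=\frac{d_j^2\,\alpha_j\beta_j}{N_j\,\alpha\,T_j^2}.
\]
We estimate this in two ways. First, $\alpha_j\beta_j/T_j$ increases in $\alpha_j$ and in $\beta_j$, so it is at least $r_j\alpha\beta/W$. Second, $\alpha_j,\beta_j\ge\alpha$ implies
\[
\alpha_j\beta_j\ge\alpha(T_j-\alpha)\ge\frac{\alpha T_j^2}{T_j+2\alpha},
\]
where $2\alpha\le W$. With $h_j=d_j^2/(\nu_j+d_j)$ and $W\le pq$, these estimates give
\begin{equation}\label{S}
S_j\ge\frac\beta W\,r_jh_j\ge\frac{r_jh_j}2,\qquad S_j\ge\frac{d_j^2}{2N_jW+d_j}.
\end{equation}
The last bound, together with $k_j\rho_j\le1+d_j/\nu_j$, proves the lemma under (\ref{cond2}).

\emph{The lemma under (\ref{cond}).} Put $e_j=(5d_j+8)/(\nu_j+d_j)$. This is a weighted mean of $1$ and $(4d_j+8)/\nu_j$, so it is at least the smaller of the two. We claim that
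\begin{equation}\label{claim}
S_j-k_j\rho_j\ge C\gamma_j(h_j-1-e_j)
\end{equation}
with some $\gamma_j\in[1,1+d_j/\nu_j]$ and a $C>0$ that does not depend on $j$.

If $W\le pq/2$, take $C=1$ and $\gamma_j=\max(1,r_j/2)$. Then $S_j\ge\gamma_jh_j$ by (\ref{S}), while (\ref{r}) gives
\[
k_j\rho_j\le r_j=\gamma_j\min(2,r_j)\le\gamma_j(1+e_j).
\]

If $W>pq/2$, take $C=\beta/W$ and $\gamma_j=r_j$. Since $s$ is $1$-Lipschitz on $[0,1]$ and $0\le k_j\le1$, inequality (\ref{k}) implies
\[
k_jN_jW\le N_j\beta+d_j+2 .
\]
Here $N_j\beta>\nu_j/4$, so $k_j\le C\{1+(4d_j+8)/\nu_j\}$. Also $k_j\le1\le2C$. Thus $k_j\le C(1+e_j)$, and (\ref{claim}) follows from (\ref{r}) and (\ref{S}).

Finally,
\begin{align*}
\gamma_j(h_j-1-e_j)&=\gamma_j\,\frac{(d_j-3)^2-(\nu_j+17)}{\nu_j+d_j}\\
&\ge\frac{(d_j-3)^2}{\nu_j+d_j}-1-\frac{17}{\nu_j}
\ \ge\ \frac{(|D_j|-4)_+^2}{\nu_j+|D_j|}-1-\frac{17}{\nu_j},
\end{align*}
because $d_j\ge|D_j|-1$ and $(d-3)^2/(\nu_j+d)$ increases for $d\ge3$. By (\ref{cond}), the sum over $j$ is nonnegative.
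\end{proof}

\begin{proof}[Proof of Theorem~\ref{explicit}]
Let $z$ be an interior point of the support of $Z$, and hence of that of $Y$. If $z>\mu$, then $0<y<x<1$, and the $\theta$ of Lemma~\ref{main} satisfies
\[
\frac{z-\mu}{\theta-1}=Nfg\,y(1-x)=\tau_Y(z).
\]
Lemmas~\ref{tilt} and~\ref{main}, with (S1) for $z<\mu$, therefore show that
\begin{equation}\label{kernel}
\tau_Z(z)\le\tau_Y(z)\quad\text{if $z\ne\mu$ and (\ref{cond}) or (\ref{cond2}) holds.}
\end{equation}
Under (\ref{cond}), Lemma~\ref{main} gives $(E_\theta Z-\mu)/(\theta-1)\le Nfg\,y(1-x)$ for all real $z$ slightly above $\mu$. Letting $z\downarrow\mu$, we obtain $\var Z\le Nfgpq$. So if $\mu$ is itself an interior point of the support, Lemma~\ref{tilt} yields $\tau_Z(\mu)\le Nfgpq=\tau_Y(\mu)$. Now apply Lemma~\ref{max} with $U=Z$ and $U'=Y$.
\end{proof}

Inequality (\ref{kernel}) will take care of the points where $W/pq$ is small. The next lemma deals with the others.

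\begin{lem}\label{local}
Fix $m$. Consider a sequence of urns, sample sizes and points $z$ in the support of $Y$ along which $\min_j\nu_j\to\infty$, $\chi^2\to c<\infty$ and $W(z)/pq\to w>0$.
\begin{itemize}
\item[(a)] We have
\[
\frac{P(Z=z)}{P(Y=z)}\to\ell(w):=w^{-(m-1)/2}\exp\Bigl\{-\frac c2\Bigl(\frac1w-1\Bigr)\Bigr\}.
\]
\item[(b)] If the points $z$ are interior to the support of $Y$ and $c\ne(m-1)w$, then $\tau_Y(z)-\tau_Z(z)$ eventually has the sign of $c-(m-1)w$.
\end{itemize}
\end{lem}

\begin{proof}
We may pass to subsequences. By (S2) we may then assume that $\beta\ge\alpha$ and $\alpha/\beta\to\kappa_0\in[0,1]$. Thus $M_js(y)=N_j\beta\to\infty$ for each $j$, and $pq/\beta\to(1+\kappa_0)/w$.

Let $I$ and $J$ be multivariate hypergeometric vectors with totals $z$ and $R-z$:
\[
P(I=i)=\prod_j\binom{n_j}{i_j}\Big/\binom nz,\qquad
P(J=l)=\prod_j\binom{M_j}{l_j}\Big/\binom M{R-z}.
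\]
Write $\mathbf R=(R_1,\dots,R_m)$ and $P_0=\prod_j\binom{N_j}{R_j}/\binom NR$. We have $P(Y_j=i_j)=\binom{n_j}{i_j}\binom{M_j}{R_j-i_j}/\binom{N_j}{R_j}$, and similarly for $Y$. So, for $\sum i_j=z$,
\begin{equation}\label{bayes}
\frac{P(Y_1=i_1,\dots,Y_m=i_m)}{P(Y=z)}=\frac{P(I=i)\,P(J=\mathbf R-i)}{P_0}.
\end{equation}
Put
\[
\xi_j=\frac{I_j-xn_j}{\sqrt{N_j\beta}},\qquad \delta_j=\frac{D_j}{\sqrt{N_j\beta}} .
\]
The vectors $\xi$ and $\delta$ lie in the hyperplane $\sum\sqrt{N_j}\,t_j=0$, which we identify isometrically with $\mathbb R^{m-1}$. There $\xi$ has mean zero and covariance $\kappa$ times the identity, where
\[
\kappa=\frac n{n-1}\,\frac\alpha\beta\to\kappa_0 .
\]
(If $\kappa_0>0$, then $n\ge N\alpha\to\infty$.) Since $|\delta|^2=\chi^2pq/\beta$, we may assume that $\delta\to\delta_0$, with $|\delta_0|^2=c(1+\kappa_0)/w$.

Let $C=(2\pi N)^{-(m-1)/2}\prod_j(N_j/N)^{-1/2}$, and define $F$ on the hyperplane by
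\[
P\bigl(J_j=yM_j+t_j\sqrt{N_j\beta}\ \text{ for all }j\bigr)=C\beta^{-(m-1)/2}F(t).
\]
Here $\binom{M_j}{l}$ is interpolated by the gamma function for real $l\in[0,M_j]$, and is zero otherwise. Stirling's formula gives
\[
F(t)\to\varphi(t):=e^{-|t|^2/2},\qquad P_0\sim C(pq)^{-(m-1)/2}e^{-c/2}.
\]
The function $\log F$ is concave, and eventually smooth on any given ball. Hence $F\to\varphi$ and $\nabla F\to\nabla\varphi$ uniformly on compact sets (Rockafellar (1970), Theorems~10.8 and~25.7). Eventually $F<F(0)$ on the unit sphere, and hence outside it, so the functions $F$ are uniformly bounded. By (\ref{bayes}) and (\ref{diff}),
\begin{align}
\frac{P(Z=z)}{P(Y=z)}&=(1+o(1))\Bigl(\frac{pq}\beta\Bigr)^{(m-1)/2}e^{c/2}\,EF(\delta-\xi),\label{ratio}\\
\tau_Y(z)-\tau_Z(z)&=\beta\,\frac{E[\langle\xi,\delta-\xi\rangle F(\delta-\xi)]}{EF(\delta-\xi)},\label{quot}
\end{align}
the latter provided that $P(Z=z)>0$.

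The vector $\xi$ converges in law to a centred normal vector $\xi_0$ with covariance $\kappa_0$ times the identity. For $\kappa_0=0$ this is clear. For $\kappa_0>0$ all $N_j\alpha$ tend to infinity, so the same local approximation applies to $I$. The mesh of the lattice carrying $\xi$ tends to zero, and the bounded variances give tightness. Consequently
\[
EF(\delta-\xi)\to E\varphi(\delta_0-\xi_0)=(1+\kappa_0)^{-(m-1)/2}e^{-c/(2w)},
\]
and (\ref{ratio}) proves (a).

In (b) we have $\kappa>0$, and we show that
\begin{equation}\label{limit}
\frac{\tau_Y(z)-\tau_Z(z)}{\beta\kappa}\to\frac1{1+\kappa_0}\Bigl(\frac{|\delta_0|^2}{1+\kappa_0}-(m-1)\Bigr)
=\frac{c/w-(m-1)}{1+\kappa_0}.
\end{equation}
Suppose that $\kappa_0>0$. Since $E|\xi|^2\to E|\xi_0|^2$, the variables $|\xi|^2$ are uniformly integrable, and we may pass to the limit in both expectations in (\ref{quot}). Reweighted by $\varphi(\delta_0-\xi_0)$, the vector $\xi_0$ is normal with mean $\kappa_0\delta_0/(1+\kappa_0)$ and covariance $\kappa_0/(1+\kappa_0)$ times the identity. This gives (\ref{limit}).

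Suppose that $\kappa_0=0$. Each $I_j$ is a sum of independent Bernoulli variables, so its fourth central moment is at most $3(\var I_j)^2+\var I_j$. Therefore
\[
E\xi_j^4\le3\kappa^2+\frac{\kappa}{N_j\beta}=o(\kappa),
\]
and $E[|\xi|^21_{\{|\xi|>\eta\}}]=o(\kappa)$ for every $\eta>0$. Write
\[
\langle t,\delta-t\rangle F(\delta-t)=F(\delta)\langle t,\delta\rangle-\langle t,\delta\rangle\langle t,\nabla F(\delta)\rangle-F(\delta)|t|^2+|t|^2\zeta(t).
\]
By the properties of $F$ established above, the functions $\zeta$ are eventually uniformly bounded, and $\limsup\sup_{|t|\le\eta}|\zeta(t)|\to0$ as $\eta\downarrow0$. Hence the numerator in (\ref{quot}) equals
\[
\kappa\{-\langle\delta,\nabla F(\delta)\rangle-(m-1)F(\delta)\}+o(\kappa)
=\kappa\,\varphi(\delta_0)\{|\delta_0|^2-(m-1)\}+o(\kappa).
\]
The denominator tends to $\varphi(\delta_0)$, and (\ref{limit}) follows again.
\end{proof}

In the two remaining proofs we start from a sequence of counterexamples with $m$ and $\varepsilon$ fixed and $\min_j\nu_j\to\infty$. We pass to subsequences without further mention. In particular, $\chi^2\to c\in[0,\infty]$ and $w_0\to\bar w\in[0,1]$. We shall use the following observation:
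\begin{itemize}
\item[$(*)$] If $0<c<\infty$ and $0<w<c/(2m)$, then eventually (\ref{cond2}) holds at all $z$ with $W(z)\le wpq$.
\end{itemize}
Indeed, with $wpq$ in place of $W(z)$, the two sides of (\ref{cond2}) tend to $c/(2w)$ and~$m$.

\begin{proof}[Proof of Theorem~\ref{upper}]
The second implication follows from (\ref{var}). For the first, suppose that $c\ge m-1+\varepsilon$ and that $Z\cx Y$ fails along the sequence. If $c=\infty$, then $D_j^2/\nu_j\to\infty$ and $|D_j|\to\infty$ for some $j$. So $\chi_c^2\to\infty$, which contradicts Theorem~\ref{explicit}.

Let $c<\infty$. Lemma~\ref{max} provides interior points $z$ of the support of $Z$ with $\tau_Z(z)>\tau_Y(z)$, and $W(z)/pq\to w\in[0,1]$. If $w>0$, this contradicts Lemma~\ref{local}(b). If $w=0$, then eventually $z\ne\mu$, and it contradicts $(*)$ and (\ref{kernel}).

For the last statement, let first $m-1\ge2/\varepsilon$. Then $(1+\varepsilon)(m-1)\ge m+\varepsilon m/4$, so Theorem~\ref{explicit} applies once $\min_j\nu_j\ge68/\varepsilon$. For the finitely many other $m$, use the first implication and $\chi^2\ge\chi_c^2$.
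\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
The largest value of $|z-\mu|$ on the support of $Y$ is $N\min\{p_*(1-f_*),f_*(1-p_*)\}$. By (\ref{W}), the minimum of $W/pq$ on that support is therefore $w_0$, and it is attained at an end point. Note also that
\begin{equation}\label{logl}
\log\ell(w)=\frac{1-w}{2w}\{(m-1)\lambda(w)-c\}.
\end{equation}

For the first implication, suppose that $c\le(m-1)\lambda(\bar w)-\varepsilon$ and that $Y\cx Z$ fails. Then $\bar w>0$ and $c<m-1$. Lemma~\ref{max} provides interior points $z$ of the support of $Y$ with
\[
G_Y(z)>G_Z(z),\qquad\tau_Y(z)>\tau_Z(z).
\]
Let $W(z)/pq\to w\ge\bar w$. By Lemma~\ref{local}(b) we have $c\ge(m-1)w$, so $w<1$. As the means are equal, we also have $E(z-Y)_+>E(z-Z)_+$. So on each side of $z$ there is a point $z'$ with $P(Y=z')>P(Z=z')$. Choose it on the side away from $\mu$. Then $W(z')/pq\to w'\in[\bar w,w]$, and $\ell(w')\le1$ by Lemma~\ref{local}(a). This contradicts (\ref{logl}), because $w'<1$ and $\lambda(w')\ge\lambda(\bar w)$.

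For the second implication, suppose that $c\ge(m-1)\lambda(\bar w)+\varepsilon$ and that $Y\cx Z$. Then $\var Y\le\var Z$, so $c\le m-1$ by (\ref{var}), and hence $\bar w<1$.

If $\bar w>0$, let $z$ be an end point of the support of $Y$ with $W(z)=w_0pq$. By Lemma~\ref{local}(a) and (\ref{logl}), eventually $P(Z=z)<P(Y=z)$. This is impossible, since the indicator of an end point agrees on the support with a convex function.

If $\bar w=0$, we may assume by (S1) that $w_0$ is attained at the upper end point. Since $c>0$, we can fix $w\in(0,c/(2m))$ with $\ell(w)<1$. Let $z_1$ be the least integer above $\mu$ with $W(z_1)\le wpq$. As $N^2fgpq\ge(N-1)pq\to\infty$, formula (\ref{W}) shows that $W(z_1)/pq\to w$. So eventually $z_1$ is interior to the support of $Y$, and
\[
0<P(Z=z_1)<P(Y=z_1).
\]
By $(*)$ and (\ref{kernel}), $\tau_Z(z)\le\tau_Y(z)$ at all $z\ge z_1$ in the support of $Z$; at its upper end point this holds because $\tau_Z$ vanishes there. In particular $Q_Z(z_1)<Q_Y(z_1)$. By (\ref{Q3}),
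\[
Q_U(z)=\frac{\tau_U(z)}{\tau_U(z)+z-\mu}\,Q_U(z-1)
\]
for $z>\mu$ in the support of $U$. Upward induction gives $Q_Z(z)\le Q_Y(z)$ for all $z\ge z_1$. By (\ref{Q1}),
\[
(1+z-\mu)G_U(z)=Q_U(z)+(z-\mu)G_U(z+1).
\]
Downward induction now gives $G_Z(z_1)<G_Y(z_1)$, which contradicts $Y\cx Z$.
\end{proof}

\begin{proof}[The example announced after Theorem~\ref{upper}]
Fix integers $a,b\ge1$ and let $K\to\infty$. Take $m=aK$ strata of $bK$ balls each, with $n_j=b$. One stratum is entirely red, and each of the others has $b$ red balls. Then $\nu_j\to b(1+1/a)$. The red stratum alone contributes a term of order $K^2$ to $\chi^2$, so $\chi^2/m\to\infty$. We have
\[
P(Z=n)=\binom{bK}b^{-(m-1)},\qquad P(Y=n)=\binom Rn\Big/\binom Nn,
\]
where $\binom Rn\le\binom{(a+1)bK}{bK}\le\{e(a+1)\}^{bK}$. By Stirling's formula,
\[
\liminf_{K\to\infty}\frac1m\log\frac{P(Z=n)}{P(Y=n)}\ \ge\ b-\log\frac{b^b}{b!}-\frac{b\{1+\log(a+1)\}}a .
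\]
Since $b^b/b!<e^b$, for every $b$ the right-hand side is positive if $a$ is large enough. The stratified sample is then more likely than the simple one to be entirely red, so $Z\cx Y$ fails.
\end{proof}

\section*{References}
\begin{description}
\item Armitage, P. (1947). A comparison of stratified with unrestricted random sampling from a finite population. \emph{Biometrika} 34, 273--280.
\item Cochran, W.G. (1963). \emph{Sampling Techniques}, 2nd ed. Wiley.
\item Cornfield, J. (1956). A statistical problem arising from retrospective studies. \emph{Proc.\ Third Berkeley Symp.\ Math.\ Statist.\ Probab.} 4, 135--148.
\item Daly, F., Lef\`evre, C. and Utev, S. (2012). Stein's method and stochastic orderings. \emph{Adv.\ Appl.\ Probab.} 44, 343--372.
\item Goldstein, L., Rinott, Y. and Scarsini, M. (2011). Stochastic comparisons of stratified sampling techniques for some Monte Carlo estimators. \emph{Bernoulli} 17, 592--608.
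\item Greene, E. and Wellner, J.A. (2017). Exponential bounds for the hypergeometric distribution. \emph{Bernoulli} 23, 1911--1950.
\item H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann.\ Math.\ Statist.} 35, 1491--1523.
\item Harkness, W.L. (1965). Properties of the extended hypergeometric distribution. \emph{Ann.\ Math.\ Statist.} 36, 938--945.
\item Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann.\ Math.\ Statist.} 27, 713--721.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.} 58, 13--30.
\item Klaassen, C.A.J. and Lenstra, A.J. (2008). Why stratification may hurt, \& how much. arXiv:0802.2087.
\item Ley, C., Reinert, G. and Swan, Y. (2017). Stein's method for comparison of univariate distributions. \emph{Probab.\ Surv.} 14, 1--52.
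\item Rockafellar, R.T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Vatutin, V.A. and Mikhailov, V.G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory Probab.\ Appl.} 27, 734--743.
\item Yu, Y. (2012). On the inclusion probabilities in some unequal probability sampling plans without replacement. \emph{Bernoulli} 18, 279--289.
\end{description}

\end{document}
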